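\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{hypo}[theorem]{Hypothesis}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{BIC can be too small by a factor of two for\\
non-homogeneous Markov-switching models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a Markov-switching model whose transition probabilities are
multinomial logistic functions of $d$ exogenous covariates. Its number of
regimes is commonly chosen by BIC, which charges $\frac12\log n$ per parameter.
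We study this choice for unrestricted logistic coefficients and a regular
emission family with compact parameter set. Suppose that the data have one
regime, that $d\ge2$, and that the covariates follow a Doeblin chain with
densities, each value being held for at least four time steps, as with monthly
indices and daily data. Then the critical charge is $\log n$ per parameter.
Among a slowly growing number of candidates, the charge $c\log n$ selects a
number of regimes tending to infinity if $c<1$, and selects one regime if
$c>1$. BIC also fails with a large fixed number of candidates. In the model
with shared slopes, it fails for independent covariates when $d$ is large. We
give an estimator, with the same critical constant, which is consistent for all
exogenous covariates and any true number of separated regimes.
\end{abstract}

\section*{Introduction}

Markov-switching autoregressions \cite{Ham} describe a time series by several
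simple models, among which a hidden Markov chain chooses. The transition
probabilities of this chain are often allowed to depend on observed covariates.
This is usual in econometrics \cite{DLW} and in the downscaling of rainfall
\cite{HGC,BHG}, where the regimes are read as weather types. Any such study
must decide how many regimes there are, and whether there is more than one. The
Bayesian Information Criterion (BIC) \cite{Sch} is a standard way of deciding.
We show that it can find regimes in data which have none, and we determine how
much it must be increased to prevent this.

Let $\{Z_k\}_{k\ge1}$ be the covariates, with values in $\RR^d$, $d\ge1$. Let
$\{Y_k\}$ be the output series and let $X_k\in\{1,\dots,K\}$ be the hidden
regime. We write $Y_j^k=(Y_j,\dots,Y_k)$. The model with $K$ regimes and
autoregressive order $s\ge0$ is the following.

\begin{hypo}\label{model}
The values $X_0$ and $Y_{-s+1}^0$ are fixed. Given the whole sequence of
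covariates and the past of $(X,Y)$,
\begin{itemize}
\item $X_k=j$ with probability $Q_\lambda(X_{k-1},j|Z_k)$, where
\[
Q_\lambda(i,j|z)=\frac{\exp\lambda_{ij}(z)}{\sum_{l=1}^K\exp\lambda_{il}(z)}
\]
and the logits $\lambda_{ij}$ are arbitrary affine functions on $\RR^d$;
\item given also $X_k=j$, the output $Y_k$ has a positive density
$f_{\eta_j}(\cdot|Y_{k-s}^{k-1})$ with respect to a $\sigma$-finite measure
$\mathfrak m$, where $\eta_j$ belongs to a product $H$ of $r\ge1$ compact
intervals.
\end{itemize}
\end{hypo}

A function common to all the logits of a row has no effect on $Q_\lambda$. The
set $\Theta_K$ of parameters $\theta=(\lambda,\eta_1,\dots,\eta_K)$ therefore
has dimension
\[
p_K=K(K-1)(d+1)+Kr .
\]
The Gaussian kernel transitions of \cite{HGC,BHG}, studied by Ailliot and
P\`ene \cite[Section 3]{AP}, form the same family, because the terms quadratic
in $z$ cancel. We put no bound on $\lambda$. Large coefficients are meaningful
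and occur in practice. Ailliot and P\`ene point out that threshold models are
limits of logistic ones, and their bootstrap intervals for the logistic
coefficients of the lynx data reach several hundred in absolute value.

Throughout, the data follow Hypothesis \ref{model} with $M$ regimes and
parameter $\theta^*\in\Theta_M$. Let $\ell_n(\theta)$ be the log-likelihood of
$Y_1^n$ given the covariates, and set
\[
\ell_n^*=\ell_n(\theta^*),\qquad L_n(K)=\sup_{\theta\in\Theta_K}\ell_n(\theta).
\]
The quantity $L_n(K)$ is nondecreasing in $K$. It does not depend on $X_0$,
since the regimes can be relabelled. Given a number $K_n$ of candidates, let
$\hat K_n(c)$ be the smallest maximizer of
\[
L_n(K)-c\,p_K\log n,\qquad 1\le K\le K_n .
\]
BIC corresponds to $c=1/2$. We abbreviate ``with probability tending to one as
$n\to\infty$'' to w.h.p.

Our results require regularity of the emission family (Hypotheses \ref{smooth}
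and \ref{tilt}). The negative ones also require the successive values of the
covariates to have densities and to form a Doeblin chain (Hypothesis
\ref{cov}). Under these conditions we prove the following.
\begin{itemize}
\item Suppose that $M=1$, that $d\ge2$ and that each value of the covariates is
held for at least four steps. Then $L_n(K)-L_n(1)$ is equivalent to
$p_K\log n$, when $n$ and then $K$ tend to infinity. If $K_n\to\infty$ and
$\log K_n=o(\log n)$, then $\hat K_n(c)\to\infty$ in probability for $c<1$,
whereas $\hat K_n(c)=1$ w.h.p.\ for $c>1$ (Theorems \ref{consist} and
\ref{main}). The constant $1$ is also a limit of detection for arbitrary tests
(Corollary \ref{detect}).
\item A variant of $\hat K_n(c)$ with $c>1$ is consistent for every $M$ and
all exogenous covariates, provided that the true regimes are separated. It
needs no bound on $K$ (Theorem \ref{consist}).
\item Suppose that the slopes depend only on the regime being entered, as in
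\cite{HGRS}, that $M=1$ and that $d>30+6r$. Then BIC prefers six regimes to
one, even for independent covariates (Theorem \ref{shared}).
\item For bounded covariates of either kind and every $M$, penalties which are
$o(\log n)$, such as that of AIC, select a diverging number of regimes when
$K_n\to\infty$ (Corollary \ref{light}).
\end{itemize}

The asymptotic theory of non-homogeneous models starts with the consistency of
the maximum likelihood estimator, proved in \cite{AP}. Asymptotic normality was
obtained in \cite{PPS,LL}. In these works the number of regimes is given and
the parameter set is compact. Order estimation has mainly been studied without
covariates. BIC is consistent for the order of a Markov chain \cite{CS}, and
penalties of order about $\log\log n$ suffice for Markov chains \cite{vH} and
for location mixtures with bounded parameters \cite{GvH}. For homogeneous
hidden chains the likelihood ratio diverges \cite{GK}, and penalties heavier
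than BIC give consistent estimators \cite{GB,RR}. Penalties of BIC type are
also consistent for regular nested hidden Markov models \cite{YBS}, and for
classes of mixtures of experts and smooth transition models \cite{Men}. We know
of no earlier sharp penalty, or proof that BIC fails, for the model above.

The closest earlier result is due to Fukumizu \cite{Fuk}. He showed that
unbounded weights give a likelihood ratio of order at least $\log n$ in a
perceptron with two redundant units. A comparison with BIC requires the
constant in front of $\log n$, and we obtain it from the memory of the hidden
chain. In the threshold limit, the chain can record the parity of the number of
visits of the covariates to a region. Moving the boundary of this region by
slightly more than $1/n$ gives a nearly orthogonal sequence of signs. A family
of regions of dimension $G$ thus yields about $n^G$ sequences, and one of them
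fits the noise well enough to gain $G\log n$. The main task is to make almost
every coefficient of the model contribute to $G$. Parities have been encoded in
hidden chains before, in order to prove computational hardness \cite{Kea,MR}.

Section \ref{sec:upper} gives the upper bound and the consistent estimator.
Section \ref{sec:lower} gives a general lower bound, which is applied to two
specific settings in Sections \ref{sec:held} and \ref{sec:shared}. The longer
proofs are collected in the appendices.

\section{A general consistency result for the number of regimes}
\label{sec:upper}

In this section the law of the covariates is arbitrary.

\begin{hypo}\label{smooth}
The map $\eta\mapsto\log f_\eta(y_0|y_{-s}^{-1})$ is of class $C^2$ on $H$ for
every $y_{-s}^0$, and
\[
\Gamma_n:=\sum_{k=1}^n\sup_{\eta\in H}
\left\|\nabla^2_\eta\log f_\eta(Y_k|Y_{k-s}^{k-1})\right\|=O_P(n).
\]
\end{hypo}

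Suppose that $H$ is contained in the open set of admissible parameters. Then
the Hessian is bounded for the Bernoulli outputs of \cite{HGC} and the
Bernoulli--Gamma outputs of \cite{BHG}. For Gaussian autoregressions the
hypothesis holds as soon as $\sum_{k\le n}Y_k^2=O_P(n)$, for example when the
data come from one stable regime.

\begin{theorem}\label{upper}
Assume Hypotheses \ref{model} and \ref{smooth}, and let $\varepsilon>0$. Then
w.h.p., for all $K\ge1$ simultaneously,
\[
L_n(K)-\ell_n^*\le(1+\varepsilon)\left(p_K-\frac{Kr}2\right)\log(nK).
\]
\end{theorem}

An emission parameter thus costs at most $\frac12\log n$, and a transition
coefficient at most $\log n$. This suggests the estimator
\[
\hat M_n(c)=\min\left\{J\ge1:\ L_n(K)-L_n(J)\le c\,p_K\log(nK)
\ \text{ for all }K>J\right\},
\]
with $\min\emptyset=\infty$. Sequential rules of a similar kind are known for
homogeneous models \cite{LN}. To exclude underestimation, we need the true
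regimes to be distinguishable. Let $\pi_k^*$ be the true density of $Y_k$ given
the covariates and the past outputs. For $M\ge2$, set
\[
\delta_k=1-\sup_\pi\int\sqrt{\pi_k^*\,\pi}\,d\mathfrak m ,
\]
where $\pi$ ranges over the mixtures of at most $M-1$ densities
$f_\eta(\cdot|Y_{k-s}^{k-1})$, $\eta\in H$.

\begin{hypo}\label{sep}
Either $M=1$, or $(\log n)^{-1}\sum_{k\le n}\delta_k\to\infty$ in probability.
\end{hypo}

This holds if $s=0$, the covariates are bounded, and no mixture of the $M$ true
densities with positive weights is a mixture of fewer than $M$ members of the
family. Indeed the weights of $\pi_k^*$ are then bounded below, and so is
$\delta_k$, by compactness and Scheff\'e's lemma. Since finite Gamma mixtures
are identifiable \cite{Tei}, this covers the model of \cite{BHG} when the
regimes have distinct Gamma laws at one station.

\begin{theorem}\label{consist}
Assume Hypotheses \ref{model}, \ref{smooth} and \ref{sep}, and let $c>1$. Then
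$\hat M_n(c)=M$ w.h.p. If, moreover, $M=1$ and $\log K_n=o(\log n)$, then
$\hat K_n(c)=1$ w.h.p.
\end{theorem}

Both theorems are proved in Appendix \ref{appA}. In contrast with
\cite[Section 1]{AP}, we use no stationarity, no compactness of the set of
transition coefficients and no lower bound on the fitted transition
probabilities.

\section{A general lower bound for the likelihood ratio}
\label{sec:lower}

\subsection{Hypotheses}

We need one direction in which the true emission laws can be perturbed.

\begin{hypo}\label{tilt}
There is a real statistic $\phi_k=\phi(Y_{k-s}^k)$ such that, for every true
regime $x$,
\begin{itemize}
\item the law of $\phi_k$ under $f_{\eta_x^*}(\cdot|Y_{k-s}^{k-1})$ does not
depend on $Y_{k-s}^{k-1}$, is not a point mass, and has a Laplace transform
which is finite near $0$;
\item for $|t|$ small, the conditional density proportional to
$e^{t\phi}f_{\eta_x^*}$ equals $f_\eta$ for some $\eta\in H$.
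\end{itemize}
\end{hypo}

Suppose that the $\eta_x^*$ are interior to $H$. For the two rainfall models,
one can take for $\phi_k$ the indicator of rain at the first station. For
Gaussian autoregressions one can take $Y_k-\sum_{l=1}^s\beta_l^*Y_{k-l}$,
provided that the true regimes share the autoregressive coefficients
$\beta_l^*$. This is no restriction when $M=1$.

\begin{hypo}\label{cov}
There are integers $0=k_0<k_1<\cdots$ with bounded increments such that
$Z_k=\zeta_b$ on the block $k_{b-1}<k\le k_b$. The sequence
$\{\zeta_b\}_{b\ge1}$ is a Markov chain, and each $\zeta_b$ has a Lebesgue
density. For some $\gamma>0$, the transition kernel is bounded below by
$\gamma$ times the uniform law on a fixed box with nonempty interior.
\end{hypo}

The covariates are called \emph{fresh} if all blocks have length $1$, and
\emph{held} if all blocks have length at least $4$. The $\zeta_b$ may for
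instance be independent Gaussian vectors with a common nondegenerate law. They
may also be a stationary chain with a continuous positive transition density on
a compact box.

The model is invariant under affine changes of the covariates, so we take the
box to be $[-1,1]\times[0,1]^{d-1}$. We set $W=[0,1]^d$, write $z^{(1)}$ for the
first coordinate of $z$, and write $b(k)$ for the block containing time $k$.

\subsection{Threshold limits of the hidden chain}

An \emph{automaton} on $K$ states is a map
$A:\{1,\dots,K\}\times\RR^d\to\{1,\dots,K\}$ for which there are logits
$\lambda^R$ with
\[
Q_{\lambda^R}(i,A(i,z)|z)\to1\quad\text{as }R\to\infty,
\quad\text{for all $i$ and almost all $z$.}
\]
From a chosen initial state $x_0$, its path is $x_k=A(x_{k-1},Z_k)$.

Each row $A(i,\cdot)$ may be of the following type. Take disjoint groups of
states, attach distinct affine functions $\alpha_g$ to the groups, and attach
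distinct affine functions $\beta_j$ to the states of each group. Select the
group which maximizes $\alpha_g(z)$, and then the state of this group which
maximizes $\beta_j(z)$. This rule is the limit obtained from the logits
\begin{equation}\label{rows}
\lambda^R_{ij}=R^2\alpha_g+R\beta_j\ \text{ if $j$ is in group $g$},\qquad
\lambda^R_{ij}=-R^3\ \text{ if $j$ is in no group}.
\end{equation}
In particular, the groups may correspond to the intervals cut on the axis of
$z^{(1)}$ by thresholds $t_1<t_2<\cdots$. It suffices to take
$\alpha_g(z)=\sum_{g'<g}(z^{(1)}-t_{g'})$.

\begin{defi}\label{family}
A \emph{parity family} of dimension $G$ on $K$ states consists of automata
$A_h$ and functions $T_h:\RR^d\to\{-1,1\}$, indexed by $h$ in a ball of
$\RR^G$, of an initial state, and of a map $\chi$ from the states to
$\{-1,0,1\}$, with the following two properties.
\begin{itemize}
\item For some $c_0>0$ and all $h,h'$,
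\begin{equation}\label{P1}
c_0\|h-h'\|\le\vol\{z\in W:\ T_h(z)\ne T_{h'}(z)\}\le1/2 .
\end{equation}
\item For every $h$, the path $(x_k^h)$ of $A_h$ satisfies, almost surely,
\begin{equation}\label{P2}
g_k^h:=\chi(x_k^h)=a_k\prod_{b\in\mathcal B,\ b\le b(k)}T_h(\zeta_b).
\end{equation}
The numbers $a_k\in\{-1,0,1\}$ and the set of blocks $\mathcal B$ depend only
on the signs of the $\zeta_b^{(1)}$, and not on $h$. Moreover $a_k\ne0$ whenever
$Z_k^{(1)}<0$, and $b\in\mathcal B$ whenever $\zeta_{b-1}^{(1)}<0<\zeta_b^{(1)}$.
\end{itemize}
\end{defi}

By adding states which are never visited, we obtain a family of the same
dimension on any larger number of states. Let $\PP_\theta$ be the conditional
law of $Y_1^n$ given the covariates under the parameter $\theta$.

\begin{prop}\label{lower}
Assume Hypotheses \ref{model}, \ref{tilt} and \ref{cov}, and suppose that there
is a parity family of dimension $G$ on $K$ states.

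(a) If $M=1$ and $0<\tau<G$, then w.h.p.
\[
L_n(K)-\ell_n^*\ge\tau\log n .
\]
Moreover there are finite sets $\mathcal T_n\subset\Theta_K$, depending on the
covariates, such that, in probability,
\begin{equation}\label{mix}
\Big\|\frac1{|\mathcal T_n|}\sum_{\theta\in\mathcal T_n}\PP_\theta
-\PP_{\theta^*}\Big\|_{TV}\to0,\qquad
\min_{\theta\in\mathcal T_n}
\PP_\theta\big(\ell_n(\theta)-\ell_n^*\ge\tau\log n\big)\to1 .
\end{equation}

(b) If $M\ge2$ and the covariates are bounded, then w.h.p.
\[
L_n(MK)-\ell_n^*\ge\kappa\,G\log n ,
\]
where $\kappa>0$ does not depend on the family, nor on $K$ or $G$.
\end{prop}

The proof is in Appendix \ref{appB}. The only logits used for (a) are those
which define the automata $A_h$. Hence (a) also holds in any submodel which
contains these logits.

\begin{remark}\label{two}
Take fresh covariates and two states, with $\chi=1$ and $\chi=-1$. For a small
affine function $h$ of $d-1$ variables, let
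\[
T_h(z)=\sign\big(z^{(1)}-\tfrac12-h(z^{(2)},\dots,z^{(d)})\big).
\]
Let the chain stay where it is if $T_h(z)=1$, and switch otherwise. The volume
in (\ref{P1}) is the $L^1$ norm of $h-h'$, so this is a parity family of
dimension $d$. When $M=1$, two regimes therefore gain at least
$(d-o_P(1))\log n$ over the true parameter.
\end{remark}

This example falls just short of the BIC penalty. The two rows must use the
same hyperplane, since otherwise the paths started from the two states merge
and the parity is forgotten. Half of the coefficients are spent on this
constraint. The next two sections give two ways of avoiding that loss.

\section{Models with held covariates}\label{sec:held}

\subsection{Construction of the automata}

Suppose that $d\ge2$ and that the covariates are held. We use the repeated
values to send both paths through the same row, one after the other.

Let $m\ge2$ be even and let $N=m^2+2$. There are $m^2+9$ states. Seven of them
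are denoted by $o_+,o_-,u,w_+,w_-,w'_+,w'_-$. The others are called
\emph{gates} and are numbered $1,\dots,N$, and gate $i$ has the sign
$\epsilon(i)=(-1)^i$. We put $\chi(o_\pm)=\pm1$ and $\chi=0$ elsewhere. The
initial state is $o_+$.

The thresholds $0,1/N,\dots,(N-1)/N$ on $z^{(1)}$ cut $\RR^d$ into consecutive
slabs $S_0,S_1,\dots,S_N$, where $S_0=\{z^{(1)}<0\}$. The transitions are as
follows.

\begin{center}
\begin{tabular}{|l|l|}
\hline
Current state & Next state\\
\hline
$o_+$ or $u$ & $o_+$ on $S_0$; gate $i$ on $S_i$, for $i\ge1$\\
$o_-$ & $o_-$ on $S_0$; $u$ elsewhere\\
gate $i$ & $w_{\epsilon(i)}$ to the left of $S_i$; gate $j_i(z)$ on $S_i$;
$w'_{\epsilon(i)}$ to the right of $S_i$\\
$w_\pm$ or $w'_\pm$ & $o_\pm$ on $S_0$; $w_\mp$ elsewhere\\
\hline
\end{tabular}
\end{center}

It remains to define the gate $j_i(z)$, which will differ from $i$. Rescale the
first coordinate so that $W\cap S_i$ becomes the unit cube, with coordinates
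$v$. Cut this cube along its first two coordinates into a checkerboard of equal
cells, indexed by $\nu\in\{1,\dots,m\}^2$. Let $y_\nu\in\RR^2$ be the centre of
the square $\nu$ and set
\[
\beta_\nu(v)=2\,y_\nu\cdot(v^{(1)},v^{(2)})-|y_\nu|^2 .
\]
The cell $\nu$ is the part of the cube where $\beta_\nu$ is the largest of
these functions.

Among the gates other than $i$, there are at least $m^2/2$ of each sign. We can
therefore attach distinct gates other than $i$ to the cells, in such a way that
the gate of $\nu$ has sign $(-1)^{\nu_1+\nu_2}$. Let $h^i_\nu$ be small affine
functions on $\RR^d$, with
\begin{equation}\label{pin}
h^i_\nu=0\quad\text{if }\nu_1=1\text{ or }\nu_2=1 .
\end{equation}
We define $j_i(z)$ as the gate attached to the index $\nu$ which maximizes
$\beta_\nu(v)+h^i_\nu(v)$.

Every row of the table is of type (\ref{rows}). We have thus defined automata
$A_h$, where $h=(h^i_\nu)$ varies in a space of dimension
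\begin{equation}\label{Gm}
G_m=(m^2+2)(m-1)^2(d+1).
\end{equation}
We set $T_h(z)=\epsilon(j_i(z))$ on $S_i$ for $i\ge1$, and $T_h=1$ on $S_0$.

\subsection{Properties of the hidden chain}

\begin{lemma}\label{rigid}
The functions $T_h$ satisfy (\ref{P1}) for $h,h'$ in a small ball around $0$.
\end{lemma}

This is proved in Appendix \ref{appC}. A single boundary between two cells has
only $d$ degrees of freedom. The checkerboard makes all $d+1$ coefficients of a
logit visible, and this is where $d\ge2$ is needed.

\begin{prop}\label{heldfam}
Assume Hypothesis \ref{cov}, with held covariates and $d\ge2$. The automata
$A_h$ form a parity family of dimension $G_m$ on $m^2+9$ states.
\end{prop}

\begin{proof}
It remains to check (\ref{P2}). Consider a maximal run of $D$ consecutive times
with $Z_k\notin S_0$. It begins at the start of a block. Hence $D\ge4$, and its
first four covariates have a common value $\zeta$, which lies in some $S_i$
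with $i\ge1$.

Let $j=j_i(\zeta)$ and $T=T_h(\zeta)$. Since $j\ne i$, we have
$\zeta\notin S_j$, so gate $j$ leads to $w_T$ or $w'_T$. These two states have
the same row, and we write $w_T$ for either. Depending on the state occupied
just before the run, the path is
\begin{align*}
o_+&\to i\to j\to w_T\to w_{-T}\to w_T\to\cdots\\
\text{or}\qquad o_-&\to u\to i\to j\to w_T\to w_{-T}\to\cdots
\end{align*}
After the first four steps, only the fact that $Z_k\notin S_0$ is used.

When the covariates return to $S_0$, the path enters $o_+$ or $o_-$ and stays
there until the next run. In both cases its sign has been multiplied by
$(-1)^{D-3}T_h(\zeta)$. This proves (\ref{P2}), with $\mathcal B$ the set of
first blocks of the runs. The factor $a_k$ is $0$ during a run. At other times
it is the product of the signs $(-1)^{D-3}$ of the completed runs.
\end{proof}

\subsection{Inconsistency of BIC}

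\begin{theorem}\label{main}
Assume Hypotheses \ref{model}, \ref{smooth}, \ref{tilt} and \ref{cov}, with
$M=1$, $d\ge2$ and held covariates.

(a) There is a constant $C$, depending only on $r$, such that for every fixed
$K$, w.h.p.,
\[
\left(1-\frac C{\sqrt K}\right)p_K\le\frac{L_n(K)-L_n(1)}{\log n}\le p_K .
\]

(b) If $0\le c<1$ and $K_n\to\infty$, then $\hat K_n(c)$ and $\hat M_n(c)$ tend
to infinity in probability.

(c) For every sufficiently large fixed $K$, BIC prefers $K$ regimes to one
w.h.p. If $r\le16(d+1)$, this holds for $K=73$.
\end{theorem}

\begin{proof}
The upper bound in (a) follows from Theorem \ref{upper}, since
$L_n(1)\ge\ell_n^*$. For $K\ge13$, let $m$ be the largest even integer with
$m^2+9\le K$. Combine Propositions \ref{lower} and \ref{heldfam} with Theorem
\ref{upper} for one regime. For every $\varepsilon>0$ we get, w.h.p.,
\begin{equation}\label{gain}
L_n(K)-L_n(1)\ge(G_m-r/2-\varepsilon)\log n .
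\end{equation}
Since $m=\sqrt K+O(1)$, formula (\ref{Gm}) gives the lower bound in (a). For
$K<13$ this bound is trivial once $C\ge4$.

For (b), fix $J$ and choose $K>J$ with $(1-C/\sqrt K)p_K-p_J\ge c\,p_K+1$. By
(a), w.h.p.\ we have $L_n(K)-L_n(J')\ge(c\,p_K+1)\log n$ for all $J'\le J$.
Both estimators then exceed $J$ for large $n$.

The first claim of (c) follows from (a). For $K=73$ we have $m=8$ and
$G_8=3234(d+1)$, whereas $(p_{73}-p_1)/2=2628(d+1)+36r$. By (\ref{gain}) it
suffices that $606(d+1)>36.5\,r$.
\end{proof}

Theorems \ref{consist} and \ref{main} show that $c=1$ is critical in this
setting. The next result shows that this constant is not an artefact of
maximum likelihood.

\begin{corollary}\label{detect}
Under the assumptions of Theorem \ref{main}, let $0<c<1$ and let $K$ be large
enough. Consider any sequence of tests whose rejection probability under
$\theta^*$ tends to $0$. There are $\theta_n\in\Theta_K$, depending on the
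covariates, such that, in probability,
\[
\PP_{\theta_n}(\text{rejection})\to0\qquad\text{and}\qquad
\PP_{\theta_n}\big(\ell_n(\theta_n)-L_n(1)\ge c\,p_K\log n\big)\to1 .
\]
\end{corollary}

\begin{proof}
For large $K$, the number $\tau=c\,p_K+r$ is smaller than $G_m$. Let $E_n$ be
the union of the rejection region and of $\{L_n(1)-\ell_n^*>r\log n\}$. By
Theorem \ref{upper}, $\PP_{\theta^*}(E_n)\to0$ in probability. By (\ref{mix}),
the average of $\PP_\theta(E_n)$ over $\mathcal T_n$ also tends to $0$. Take for
$\theta_n$ a minimizer of $\PP_\theta(E_n)$ in $\mathcal T_n$, and use the
second half of (\ref{mix}).
\end{proof}

Conversely, for $c>1$, the test which rejects when $\hat M_n(c)>1$ has
rejection probability tending to $0$ under $\theta^*$. It rejects whenever some
$\theta\in\Theta_K$ satisfies $\ell_n(\theta)-L_n(1)>c\,p_K\log(nK)$.

\section{Models with shared slopes and fresh covariates}\label{sec:shared}

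\subsection{Model}

A more parsimonious model, used for rainfall in \cite{HGRS}, has the logits
\begin{equation}\label{sh}
\lambda_{ij}(z)=\mu_{ij}+\rho_j\cdot z .
\end{equation}
Its dimension is $p'_K=K(K-1)+(K-1)d+Kr$. Let $L'_n(K)$ be the supremum of the
log-likelihood over this submodel, so that $L_n'(1)=L_n(1)$. BIC now maximizes
$L'_n(K)-\frac12p'_K\log n$.

\subsection{Properties of the hidden chain}

\begin{prop}\label{freshfam}
Assume Hypothesis \ref{cov}, with fresh covariates. For every $J\ge1$ there is
a parity family of dimension $(2J-1)d$ on $3J$ states, defined by logits of the
form (\ref{sh}).
\end{prop}

\begin{proof}
Let $h_1,\dots,h_{2J-1}$ be small affine functions of $d-1$ variables. Set
\[
u_j(z)=z^{(1)}-\frac j{2J}-h_j(z^{(2)},\dots,z^{(d)}),\qquad
\alpha_g=\sum_{1\le g'<g}u_{2g'}\quad(1\le g\le J).
\]
The states are the pairs $(g,l)$ with $1\le g\le J$ and $l\in\{-1,0,1\}$. We put
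$\chi(g,l)=(-1)^l$ and start from $(1,0)$. The logit from a state $i$ to the
state $(g,l)$ is
\[
R^2\alpha_g(z)+R\,l\,u_{2g-1}(z)-R^3\,\mathbf 1_{\{l=\chi(i)\}} .
\]
Its slope does not depend on $i$.

As $R\to\infty$, the selected group $g(z)$ is the one which maximizes
$\alpha_g(z)$. Let $T_h(z)=\sign u_{2g(z)-1}(z)$. If $\chi(i)=1$, the selected
$l$ is $0$ when $T_h(z)=1$ and $-1$ otherwise. If $\chi(i)=-1$, it is $1$ when
$T_h(z)=1$ and $0$ otherwise. In all cases $\chi$ is multiplied by $T_h(z)$. So
(\ref{P2}) holds with $a_k=1$ and with all blocks in $\mathcal B$.

For small $h$ we have $u_1>u_2>\dots>u_{2J-1}$ on $W$. There $T_h$ changes sign
exactly at the $2J-1$ hyperplanes $\{u_j=0\}$, which stay in disjoint slabs.
The volume in (\ref{P1}) is therefore
$\sum_j\|h_j-h'_j\|_{L^1([0,1]^{d-1})}$, which is a norm of $h-h'$.
\end{proof}

\subsection{Inconsistency of BIC and of lighter penalties}

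\begin{theorem}\label{shared}
Assume Hypotheses \ref{model}, \ref{smooth}, \ref{tilt} and \ref{cov}, with
$M=1$ and fresh covariates. If $d>30+6r$, then in the model (\ref{sh}) BIC
prefers six regimes to one w.h.p.
\end{theorem}

\begin{proof}
Apply Propositions \ref{lower} and \ref{freshfam} with $J=2$, and Theorem
\ref{upper} for one regime. For every $\varepsilon>0$, w.h.p.,
$L'_n(6)-L'_n(1)\ge(3d-r/2-\varepsilon)\log n$. On the other hand
$(p'_6-p'_1)/2=(30+5d+5r)/2$, which is smaller than $3d-r/2$ when $d>30+6r$.
\end{proof}

We finally return to the full model, with any true number of regimes.

\begin{corollary}\label{light}
Assume Hypotheses \ref{model}, \ref{smooth}, \ref{tilt} and \ref{cov}, with any
$M\ge1$. Suppose that the covariates are bounded, and either fresh, or held
with $d\ge2$. Let $K_n\to\infty$, and let $\mathrm{pen}(n,K)=o(\log n)$ for each
$K$. Then the smallest maximizer of $L_n(K)-\mathrm{pen}(n,K)$ over $K\le K_n$
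tends to infinity in probability.
\end{corollary}

\begin{proof}
Fix $J$. By Theorem \ref{upper}, w.h.p.\ $L_n(J')-\ell_n^*\le p_J\log n$ for
all $J'\le J$. Propositions \ref{heldfam} and \ref{freshfam} provide parity
families of arbitrarily large dimension. By Proposition \ref{lower}, there is
therefore a fixed $K$ with $L_n(K)-\ell_n^*\ge(p_J+1)\log n$ w.h.p. This $K$ is
then preferred to every $J'\le J$.
\end{proof}

\section{Conclusions}

With held covariates, at least two of them, and data which have one regime,
almost every transition coefficient of a large model can gain $\log n$ in
log-likelihood. This is twice what BIC charges. Comparing likelihoods with a
threshold just above $p_K\log(nK)$ restores consistency, for all exogenous
covariates and separated regimes.

The failure of BIC itself is proved only for $M=1$. It needs many regimes in
Theorem \ref{main} and many covariates in Theorem \ref{shared}, and we have not
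optimized these numbers. It concerns the global supremum of the likelihood,
which the EM algorithm need not reach. We have not decided whether BIC is
consistent in the full model with fresh covariates or with $d=1$, nor whether
$\hat K_n(c)$ is consistent for $c>1$ and $M\ge2$. Transitions which depend on
past outputs, as in the lynx model of \cite{AP}, are not covered.

\begin{appendix}

\section{Consistency: proof of Theorems \ref{upper} and \ref{consist}}
\label{appA}

We use the following bound of Haussler \cite[Corollary 3]{Hau}. Consider a
class of functions with values in $[0,1]$ and pseudo-dimension at most $D$. For
every probability measure and every $\delta\in(0,1)$, this class contains an
$L^1$ $\delta$-net of cardinality at most $e(D+1)(2e/\delta)^D$. Recall that a
vector space of functions of dimension $D$, composed with a fixed nondecreasing
map, has pseudo-dimension at most $D$.

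\begin{lemma}\label{net}
Assume Hypotheses \ref{model} and \ref{smooth}. For $n\ge3$ and $K\ge1$, there
is a finite set $\mathcal N_K$ of probability densities for $Y_1^n$, depending
on the data only through the covariates, such that
\[
|\mathcal N_K|\le\big(CnK\log(nK)\big)^{K(K-1)(d+1)}\,(C\sqrt n)^{Kr}
\]
and
\[
L_n(K)\le\max_{\pi\in\mathcal N_K}\log\pi(Y_1^n)+2+K^2+\frac{Kr\,\Gamma_n}{2n}.
\]
The constant $C$ depends only on $H$. The one-step predictive densities of each
$\pi\in\mathcal N_K$ are mixtures of at most $K$ emission densities.
\end{lemma}

\begin{proof}
\emph{Transitions.} This step is void when $K=1$. Let $a=\log(nK)$ and
$\cl(t)=\max(-a,\min(a,t))$. Define
\[
\tilde Q_\lambda(i,j|z)=\Big(\sum_{l=1}^K
\exp\cl\big(\lambda_{il}(z)-\lambda_{ij}(z)\big)\Big)^{-1}.
\]
We have $e^{\cl(t)}\le e^t+e^{-a}$, and the sum without clipping is at least
$1$. Hence $Q_\lambda\le(1+1/n)\tilde Q_\lambda$. If none of the differences of
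logits exceeds $a$, then $\tilde Q_\lambda\le Q_\lambda$. Otherwise
$\tilde Q_\lambda\le e^{-a}$. So the row sums of $\tilde Q_\lambda$ are at most
$1+1/n$. The stochastic matrix $\hat Q_\lambda$ obtained by normalizing the rows
thus satisfies $\tilde Q_\lambda\le(1+1/n)\hat Q_\lambda$.

Fix a row $i$ and consider the functions
\[
(k,j,l)\mapsto\cl\big(\lambda_{il}(Z_k)-\lambda_{ij}(Z_k)\big),
\]
defined on a set of $nK^2$ points. They take their values in $[-a,a]$ and form
a class of pseudo-dimension at most $D=(K-1)(d+1)$. Apply Haussler's bound with
the uniform measure and $\delta=1/(2anK)$. We get at most $(4e^3anK)^D$ rows of
logits which approximate every function of the class within $K$, for the sum of
the absolute differences over all $(k,j,l)$.

Take the product of these nets over the $K$ rows. The map
$(t_l)\mapsto\log\sum_le^{t_l}$ is $1$-Lipschitz for the supremum norm. Hence
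for every $\lambda$ there is a $\lambda'$ in the product net such that, for
every path $x_0^n$,
\begin{equation}\label{path}
\prod_{k=1}^nQ_\lambda(x_{k-1},x_k|Z_k)\le
e^{2+K^2}\prod_{k=1}^n\hat Q_{\lambda'}(x_{k-1},x_k|Z_k).
\end{equation}

\emph{Emissions.} For $\eta\in H^K$, let $F(\eta)$ be the log-likelihood of the
model with transitions $\hat Q_{\lambda'}$. Fix $\eta^0\in H^K$. For each path,
the function
\[
\eta\mapsto\sum_{k=1}^n\log f_{\eta_{x_k}}(Y_k|Y_{k-s}^{k-1})
+\frac{\Gamma_n}2|\eta-\eta^0|^2
\]
is convex. A sum of log-convex functions is log-convex, so
$F(\eta)+\frac{\Gamma_n}2|\eta-\eta^0|^2$ is convex as well.

Take a product grid on $H^K$ which includes the endpoints of each interval, has
mesh at most $n^{-1/2}$ and has at most $(C\sqrt n)^{Kr}$ points. The point
$\eta^0$ is a convex combination of the vertices of its cell, which lie at
squared distance at most $Kr/n$ from it. Hence $F(\eta^0)$ exceeds the maximum
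of $F$ over the grid by at most $Kr\Gamma_n/(2n)$. Together with (\ref{path}),
this proves the lemma, with $\mathcal N_K$ indexed by the product net and the
grid.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Given the covariates, $\pi(Y_1^n)e^{-\ell_n^*}$ has expectation $1$ for each
$\pi\in\mathcal N_K$. By Markov's inequality and a union bound, outside an
event of probability at most $\sum_{K\ge1}(\log n)^{-K}\to0$, we have for all
$K$
\[
\max_{\pi\in\mathcal N_K}\log\pi(Y_1^n)-\ell_n^*
\le\log|\mathcal N_K|+K\log\log n .
\]
Set $s_K=p_K-Kr/2$ and note that $s_K\ge K^2/2$. Lemma \ref{net} then gives
\[
L_n(K)-\ell_n^*\le s_K\log(nK)
+C's_K\big(1+\log\log(nK)+\Gamma_n/n\big),
\]
with $C'$ independent of $n$ and $K$. The result follows since
$\Gamma_n=O_P(n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{consist}]
Since $L_n(M)\ge\ell_n^*$, Theorem \ref{upper} shows that $\hat M_n(c)\le M$
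w.h.p. Let $J<M$ and $\pi\in\mathcal N_J$. The Hellinger affinity between
$\pi_k^*$ and the $k$-th predictive density of $\pi$ is at most
$1-\delta_k\le e^{-\delta_k}$, and $\delta_k$ is determined by the covariates
and the past outputs. By successive conditioning,
\[
\EE\Big[\big(\pi(Y_1^n)e^{-\ell_n^*}\big)^{1/2}
\exp\sum_{k\le n}\delta_k\ \Big|\ \{Z_k\}\Big]\le1 .
\]
Markov's inequality, a union bound and Lemma \ref{net} yield
\[
L_n(J)-\ell_n^*\le-2\sum_{k\le n}\delta_k+O_P(\log n).
\]
By Hypothesis \ref{sep}, $L_n(M)-L_n(J)>c\,p_M\log(nM)$ w.h.p. Hence
$\hat M_n(c)\ne J$ w.h.p.

Now let $M=1$. For $K\ge2$ we have $s_K\le p_K-p_1$. Also
$\log(nK)\sim\log n$ uniformly in $K\le K_n$. By Theorem \ref{upper}, w.h.p.\
$L_n(K)-L_n(1)<c(p_K-p_1)\log n$ for all $2\le K\le K_n$, and so
$\hat K_n(c)=1$.
\end{proof}

\section{Lower bound: proof of Proposition \ref{lower}}\label{appB}

Fix $\varepsilon\in(0,1)$. Let $\mathcal H_n$ be an
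$n^{\varepsilon-1}$-separated subset of the ball of Definition \ref{family},
whose cardinality has exact order $n^{(1-\varepsilon)G}$. Set
$V_n=\sum_{k\le n}a_k^2$, which equals $\sum_{k\le n}(g_k^h)^2$ for every $h$.

\subsection{Near orthogonality of the sign sequences}

\begin{lemma}\label{orth}
There is a $c_1>0$, depending only on the law of the covariates, such that
w.h.p.
\begin{equation}\label{good}
V_n\ge c_1n\qquad\text{and}\qquad
\max_{h\ne h'\in\mathcal H_n}\Big|\sum_{k=1}^ng_k^hg_k^{h'}\Big|
\le n^{1-\varepsilon/4}.
\end{equation}
\end{lemma}

\begin{proof}
We use the classical splitting of a Doeblin chain \cite{Num}. Take independent
variables $\zeta_1$ and $I_b,U_b,\omega_b$ for $b\ge2$. Here $I_b$ is Bernoulli
with parameter $\gamma$, $U_b$ is uniform on $[-1,1]\times[0,1]^{d-1}$ and
$\omega_b$ is uniform on $[0,1]$. The chain can be realized by setting
$\zeta_b=U_b$ if $I_b=1$, and by taking for $\zeta_b$ a suitable function of
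$(\zeta_{b-1},\omega_b)$ otherwise.

Call a block $b\ge3$ \emph{free} if
\[
I_{b-1}=I_b=I_{b+1}=1\qquad\text{and}\qquad U_{b-1}^{(1)}<0<U_b^{(1)} .
\]
Free blocks belong to $\mathcal B$. Let $\mathcal F$ be the $\sigma$-algebra
generated by $\zeta_1$, all the $I_b$ and $\omega_b$, the signs of all the
$U_b^{(1)}$, and the $U_b$ of the blocks which are not free.

A free block is followed by a regeneration. By induction on $b$, the values
$\zeta_b$ of the other blocks are therefore $\mathcal F$-measurable. So are the
signs of all the $\zeta_b^{(1)}$, and hence the $a_k$ and $\mathcal B$. Given
$\mathcal F$, the values of the free blocks are independent and uniform on $W$.

The blocks $3,6,9,\dots$ are free independently of one another, with
probability $\gamma^3/4$, and the block lengths are bounded. Hence there is an
event of $\mathcal F$, of probability tending to one, on which two facts hold.
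First, at least $c_1n$ free blocks start before time $n$. Second, their
starting times cut $\{1,\dots,n\}$ into intervals of length at most
$(\log n)^2$. We work on this event. Each free block is preceded by a time with
$a_k\ne0$, so $V_n\ge c_1n$.

Fix $h\ne h'$ in $\mathcal H_n$. Let $F_j$ be the value of $T_hT_{h'}$ at the
$j$-th free block, and let $\Pi_j=F_1\cdots F_j$, with $\Pi_0=1$. Given
$\mathcal F$, the $F_j$ are independent with a common mean $\rho$. By
(\ref{P1}), $\rho\ge0$ and $1-\rho\ge2c_0n^{\varepsilon-1}$. By (\ref{P2}),
\[
\Sigma:=\sum_{k=1}^ng_k^hg_k^{h'}=\sum_{j=0}^nv_j\Pi_j ,
\]
where the $v_j$ are $\mathcal F$-measurable and $|v_j|\le(\log n)^2$.

For $j_1\le\dots\le j_{2q}$, the conditional mean of
$\Pi_{j_1}\cdots\Pi_{j_{2q}}$ is $\rho^{(j_2-j_1)+\dots+(j_{2q}-j_{2q-1})}$.
Therefore
\[
\EE[\Sigma^{2q}|\mathcal F]\le(2q)!\,(\log n)^{4q}
\Big(\frac{n+1}{1-\rho}\Big)^q\le C_q(\log n)^{4q}\,n^{(2-\varepsilon)q}.
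\]
The conditional probability that $|\Sigma|>n^{1-\varepsilon/4}$ is thus at most
$C_q(\log n)^{4q}n^{-\varepsilon q/2}$. Choose $q>4G/\varepsilon$ and sum over
the $O(n^{2G})$ pairs $(h,h')$.
\end{proof}

\subsection{A mixture which is close to the true law}

From now on we condition on covariates which satisfy (\ref{good}), and all
estimates are uniform over such covariates. Since the $\zeta_b$ have densities,
we may also assume that they avoid the null sets in the definition of the
automata $A_h$, $h\in\mathcal H_n$. We use the truncated second moment method
of minimax testing (see \cite{IS}).

Let $m_x$ and $\sigma_x>0$ be the mean and standard deviation of $\phi_k$ in
the true regime $x$, and set $\xi_k=(\phi_k-m_{X_k})/\sigma_{X_k}$. Given the
hidden chain, the $\xi_k$ are independent. In regime $x$, their cumulant
generating function $\psi_x$ is analytic near $0$, with
$\psi_x(u)=u^2/2+O(|u|^3)$. For small $u$, let $\eta_x(u)\in H$ be a parameter
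of the density $f_{\eta_x^*}$ tilted by $e^{u\phi/\sigma_x}$, with
$\eta_x(0)=\eta_x^*$.

Fix $0<\tau'<(1-\varepsilon)G$ and define $t>0$ by
\[
t^2V_n/2=\tau'\log n .
\]
Then $t^2=O(n^{-1}\log n)$ and $nt^3\to0$. Let $\PP^*$ be the true law of
$(X_1^n,Y_1^n)$. Let $\PP_h$ be the law under which the hidden chain is
unchanged and $Y_k$ is emitted with parameter $\eta_{X_k}(tg_k^h)$. Then
\[
\Lambda_h:=\frac{d\PP_h}{d\PP^*}
=\exp\sum_{k=1}^n\big(tg_k^h\xi_k-\psi_{X_k}(tg_k^h)\big).
\]
For $h\ne h'$, conditioning on the hidden chain and using (\ref{good}), we get
\begin{align*}
\EE^*[\Lambda_h\Lambda_{h'}]
&=\EE^*\exp\sum_k\big(\psi_{X_k}(tg_k^h+tg_k^{h'})-\psi_{X_k}(tg_k^h)
-\psi_{X_k}(tg_k^{h'})\big)\\
&=\exp\Big(t^2\sum_kg_k^hg_k^{h'}+O(nt^3)\Big)=1+o(1).
\end{align*}
Under $\PP_h$ and given the hidden chain, $\log\Lambda_h$ has mean
$\tau'\log n+o(1)$ and variance $O(\log n)$. Hence the event
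\[
B_h=\big\{|\log\Lambda_h-\tau'\log n|\le(\log n)^{2/3}\big\}
\]
satisfies $\PP_h(B_h)\to1$, uniformly in $h$.

Let $\bar\Lambda=|\mathcal H_n|^{-1}\sum_h\Lambda_h\mathbf 1_{B_h}$. Then
$\EE^*\bar\Lambda\to1$ and
\[
\EE^*\bar\Lambda^2\le1+o(1)+\frac{n^{\tau'+o(1)}}{|\mathcal H_n|}=1+o(1).
\]
So $\bar\Lambda\to1$ in $L^2(\PP^*)$. The part removed by the truncation has
expectation $1-\EE^*\bar\Lambda\to0$. We conclude that
\begin{equation}\label{tv}
\Big\|\frac1{|\mathcal H_n|}\sum_{h\in\mathcal H_n}\PP_h-\PP^*\Big\|_{TV}\to0 .
\end{equation}

We now approximate $\PP_h$ by a member $\theta_h$ of $\Theta_{MK}$. Its states
are the pairs $(x,i)$, where $x$ is a true regime and $i$ is a state of $A_h$.
Its logits are $\lambda^*_{xx'}+\lambda^R_{ii'}$, where the $\lambda^R$ define
$A_h$. The two components of the hidden chain are then independent. The
emission parameter of $(x,i)$ is $\eta_x(t\chi(i))$.

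Choose $R$ so large that the second component follows the path of $A_h$ up to
time $n$ with probability at least $1-1/n$. Then $\PP_{\theta_h}$ is within
$O(1/n)$, in total variation, of the law of $Y_1^n$ under $\PP_h$. Moreover
\begin{equation}\label{obs}
\ell_n(\theta_h)-\ell_n^*\ge\log\tilde\Lambda_h-1,\qquad\text{where }
\tilde\Lambda_h=\EE^*[\Lambda_h|Y_1^n].
\end{equation}

\subsection{End of the proof}

\emph{Part (a).} Choose $\varepsilon$ and $\tau'$ with
$\tau<\tau'<(1-\varepsilon)G$, and let
$\mathcal T_n=\{\theta_h:h\in\mathcal H_n\}$. Since $M=1$, we have
$\tilde\Lambda_h=\Lambda_h$. So (\ref{mix}) follows from (\ref{tv}),
(\ref{obs}) and $\PP_h(B_h)\to1$. The event
$\{\max_{\theta\in\mathcal T_n}\ell_n(\theta)-\ell_n^*\ge\tau\log n\}$ has
probability tending to one under $\PP_\theta$, uniformly in
$\theta\in\mathcal T_n$. The same is therefore true under their average, and
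hence under $\PP_{\theta^*}$.

\emph{Part (b).} Take $\varepsilon=1/4$ and $\tau'=G/2$. Consider the
observable statistic
\[
D_h=\sum_{k=1}^ng_k^h\big(\phi_k-\EE^*\phi_k\big).
\]
Let $\sigma_-=\min_x\sigma_x$. The hidden chain has the same law under $\PP_h$
and $\PP^*$. Hence, for large $n$,
\[
\EE_hD_h=\sum_kg_k^h\,\EE^*\big[\sigma_{X_k}\psi'_{X_k}(tg_k^h)\big]
\ge\tfrac34\sigma_-tV_n .
\]

We claim that, under both laws, for large $n$ and for $u$ in a fixed
neighbourhood of $0$,
\begin{equation}\label{mgf}
\EE\exp\big(u(D_h-\EE D_h)\big)\le\exp(C_0nu^2),
\end{equation}
where $C_0$ does not depend on the family. Given the hidden chain, the $\phi_k$
are independent and have uniformly bounded exponential moments. This gives a
bound of the required form for $D_h-\EE[D_h|X_1^n]$. Next,
$\EE[D_h|X_1^n]$ is a sum of functions of the $X_k$, each bounded by a constant
$B$. The covariates are bounded, so the true transition probabilities are at
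least some $\delta>0$. Each transition then contracts total variation by a
factor $1-\delta$, and the increments of the Doob martingale of this sum are
bounded by $2B/\delta$. Hoeffding's lemma, applied to each increment, completes
the proof of (\ref{mgf}).

Let $E_h=\{D_h\ge\sigma_-tV_n/2\}$ and $\kappa=\sigma_-^2c_1/(48C_0)$. Apply
Chernoff's bound with $u$ of order $t$, which is allowed since $t\to0$. It
gives $\PP_h(E_h)\to1$ and
\[
\PP^*(E_h)\le\exp\Big(-\frac{\sigma_-^2t^2V_n^2}{16C_0n}\Big)
\le n^{-3\kappa G}.
\]
The event $E_h$ is observable, so
\[
\PP_h\big(E_h\cap\{\tilde\Lambda_h<n^{2\kappa G}\}\big)
\le n^{2\kappa G}\,\PP^*(E_h)\to0 .
\]
By (\ref{obs}), the event $\{L_n(MK)-\ell_n^*\ge\kappa G\log n\}$ has
$\PP_h$-probability tending to one, uniformly in $h$. By (\ref{tv}), the same
holds under $\PP^*$.\qed

\section{The checkerboard: proof of Lemma \ref{rigid}}\label{appC}

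As $h\to0$, the function $T_h$ tends to $T_0$ almost everywhere. This gives the
upper bound in (\ref{P1}) on a small ball. The sets $W\cap S_i$ are disjoint,
and on each of them $T_h$ depends only on $(h^i_\nu)_\nu$. For the lower bound
it is thus enough to treat one gate. We drop the index $i$ and use the
coordinates $v$.

Let $\nu$ and $\nu'$ be two cells which share a face of dimension $d-1$. Choose
a closed $(d-1)$-dimensional cube $F$ in the relative interior of this face.
Choose a thin box $F\times[-\delta,\delta]$ around it, on which $\beta_\nu$ and
$\beta_{\nu'}$ are strictly larger than all the other functions $\beta$. These
boxes can be taken disjoint for different faces.

For small $h$, the maximizing index in the box is $\nu$ or $\nu'$, and these
two indices have opposite signs. Use coordinates
$(y,\varrho)\in F\times[-\delta,\delta]$, with $\varrho>0$ on the side of
$\nu$. Then
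\[
\beta_\nu-\beta_{\nu'}+h_\nu-h_{\nu'}
=\Big(\frac2m+l_F(h)\Big)\varrho+\Delta_Fh(y),
\]
where $l_F$ is a linear form and $\Delta_Fh$ is the restriction of
$h_\nu-h_{\nu'}$ to $F$. Inside the box, $T_h$ therefore changes sign exactly
on the graph $\varrho=-\Phi_F(h)(y)$, where
\[
\Phi_F(h)=\frac{\Delta_Fh}{2/m+l_F(h)} .
\]
It follows that, for small $h$ and $h'$,
\begin{equation}\label{graph}
\vol\{v\in[0,1]^d:\ T_h\ne T_{h'}\}
\ge\sum_F\|\Phi_F(h)-\Phi_F(h')\|_{L^1(F)} .
\end{equation}

The map $\Phi=(\Phi_F)_F$ is smooth near $0$, between spaces of finite
dimension. Its differential at $0$ is $h\mapsto\frac m2(\Delta_Fh)_F$. We claim
that this differential is injective on the space defined by (\ref{pin}).
Suppose that all the $\Delta_Fh$ vanish, and that $h$ is zero at the indices
$(\nu_1-1,\nu_2)$ and $(\nu_1,\nu_2-1)$. Then the affine function $h_\nu$
vanishes on two hyperplanes which are not parallel, so $h_\nu=0$. Induction on
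$\nu_1+\nu_2$, starting from (\ref{pin}), gives $h=0$.

A $C^1$ map with injective differential at $0$ satisfies
$\|\Phi(h)-\Phi(h')\|\ge c'\|h-h'\|$ near $0$, for some $c'>0$. With
(\ref{graph}), this proves the lemma.\qed

\end{appendix}

\end{document}
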